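# Local convergence of gain-ratio Levenberg-Marquardt methods under an error bound condition: analytic models with almost all data, and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

In practice, the Levenberg-Marquardt parameter is driven by the ratio of actual to predicted decrease, either directly (Marquardt's rule) or through a trust region (Moré's rule). Neither rule bounds the parameter from below. We analyze both near a possibly non-isolated local minimizer at which the gradient provides an error bound. We assume identity damping, a positive acceptance threshold, and a small bound on the step length (Marquardt) or on the initial radius (Moré).

For every analytic model and almost every data vector, both rules converge locally and R-linearly, whatever the rank of the Jacobian and the size of the residue. The proof uses an error bound for $J(x)^T\lambda$ in the pair $(x,\lambda)$. This bound is sufficient, and under a curvature condition necessary, for short accepted steps to satisfy an angle condition uniformly in nearby data.

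For exceptional data, both rules can diverge. On zero-residue polynomial problems with an error bound, Moré's rule can diverge or converge only linearly, whereas Marquardt's rule reduces the distance to the solutions superlinearly. If the solution set is locally affine and the residual is constant on it, Marquardt's rule with reduction factor $\gamma$ converges when the relevant Gauss-Newton contraction factor is below $\sqrt\gamma$. This threshold cannot be raised.

**Keywords.** Local convergence; Levenberg-Marquardt method; Trust region; Nonzero residue; Error bound; Generic data

## 1 Introduction

This work concerns the local behavior of the two classical ways of controlling the Levenberg-Marquardt (LM) method for nonlinear least squares. Marquardt [1] multiplies or divides the LM parameter according to the success of a step, and Moré [2] obtains it from a trust region. We ask whether an error bound on the gradient suffices for these methods to converge.

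In data fitting the residue is rarely zero, and redundant parameters produce non-isolated solutions at which the Jacobian $J$ may lose rank. If the LM parameter is bounded above and away from zero, the method is a scaled gradient method and standard arguments apply. The classical rules have no such lower bound. A step may then move far along the solution set and still be accepted, because its short normal component supplies the required decrease.

The full-rank theory is presented in [3], and rank-deficient problems are studied in [4]. For zero residue, Yamashita and Fukushima [5] and Fan and Yuan [6] obtained quadratic convergence under an error bound by tying the parameter to the residual norm. Fan [7] tied the trust-region radius to it. Bergou, Diouane and Kungurtsev [8] tied the parameter to the gradient and covered small nonzero residues.

Our starting point is the work of Behling, Gonçalves and Santos [9], who allow nonzero residue and diminishing rank under an error bound on the gradient. They prescribe the parameter, and they require $J(x)^TF(z)$ to be small relative to $\|x-z\|$ at solutions $z$. They leave adaptive strategies for future research.

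For general trust-region methods, the convergence theorem of Absil, Mahony and Andrews [10] needs additional hypotheses on the steps or the model matrices. Rebjock and Boumal [11] showed that exact trust-region Newton steps can escape from non-isolated minimizers. Failures of Newton and Gauss-Newton iterations with line searches were found by Powell [12] and Mascarenhas [13]. Generic perturbations are used in [14, 15] to obtain regularity of the *problem*. Here they are used to control the *steps*.

We prove the following, at local minimizers with an error bound and for the rules as specified in Section 2.

- A joint error bound for $J(x)^T\lambda$ forces short accepted steps to satisfy an angle condition, for every value of the parameter and all nearby data. Under a curvature condition the converse holds (Theorem 1).
- Under the joint bound, both rules converge R-linearly if the step bound or initial radius is small (Theorem 2). For analytic models and almost all data, the joint bound follows from the bound on the gradient (Theorem 3). No condition on rank or residue size remains.
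- Without the joint bound, Marquardt's rule converges if the residual is constant on the solution set and a spectral condition holds (Theorem 4). The threshold is sharp for affine solution sets (Example 2).
- Moré's rule can diverge, or lose superlinear convergence, even with zero residue (Examples 3 and 4).

Section 2 states the rules and assumptions, and Section 3 collects auxiliary results. Section 4 contains the convergence theorems, Section 5 the examples, and Section 6 our conclusions.

## 2 Assumptions

Consider
$$\min_x\ f(x):=\tfrac12\|F(x)\|^2,\qquad F:\mathbb R^n\to\mathbb R^m,$$
with no relation imposed between $m$ and $n$. Write
$$g=J^TF,\qquad A=J^TJ,\qquad S=\sum_iF_i\nabla^2F_i,\qquad H=\nabla^2f=A+S.$$
Let $X^*=\{x\mid g(x)=0\}$ and fix $x_*\in X^*$. Subscripts $*$ and $k$ denote evaluation at $x_*$ and $x_k$. Norms are Euclidean, $\mathcal R$ and $\mathcal N$ denote range and null space, and $\bar x$ is a point of $X^*$ nearest to $x$.

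The *LM step* at $x$ with parameter $\mu\ge0$ solves $(A+\mu I)d=-g$. For $\mu=0$ we take the minimum-norm solution, which is the limit as $\mu\downarrow0$. The equation can be rewritten as
$$\mu d=-J(x)^T\lambda,\qquad \lambda:=F(x)+J(x)d. \tag{1}$$
The actual decrease is $\mathrm{ared}=f(x)-f(x+d)$, and the predicted decrease is
$$\mathrm{pred}=f(x)-\tfrac12\|\lambda\|^2=\tfrac12\|Jd\|^2+\mu\|d\|^2\ \ge\ -\tfrac12g^Td. \tag{2}$$
The *gain ratio* is $R=\mathrm{ared}/\mathrm{pred}$.

Fix $0<\eta\le\eta_1<1$. Both rules set $x_{k+1}=x_k+d_k$ if the step is accepted, and $x_{k+1}=x_k$ otherwise. They stop if $g_k=0$, which counts as convergence.

**Rule M (Marquardt).** Fix $0<\gamma<1<\Gamma$, an initial $\mu_0>0$ and a step bound $\delta>0$. Accept the LM step $d_k$ if $R_k\ge\eta$ and $\|d_k\|\le\delta$. After a rejection, set $\mu_{k+1}=\Gamma\mu_k$. After an acceptance, choose $\mu_{k+1}\in[\gamma\mu_k,\Gamma\mu_k]$, with $\mu_{k+1}=\gamma\mu_k$ if $R_k\ge\eta_1$.

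**Rule T (Moré's trust region).** Fix $\Delta_0>0$. Let $d_k$ be the minimum-norm minimizer of $\|F_k+J_kd\|$ subject to $\|d\|\le\Delta_k$, and accept it if $R_k\ge\eta$. Choose
$$\Delta_{k+1}\in\begin{cases}[\,\|d_k\|/10,\ \Delta_k/2\,]&\text{if }R_k<\eta_1,\\ [\,\|d_k\|,\ \max\{\Delta_k,2\|d_k\|\}\,]&\text{if }R_k\ge\eta_1.\end{cases}$$
This $d_k$ is an LM step for some $\mu_k\ge0$, and $\|d_k\|=\Delta_k$ if $\mu_k>0$.

**Remark 1.** The algorithms of [1, 2] also rescale the variables; see Example 5. In addition, [1] accepts any decrease and has no step bound, and [2] solves the subproblem approximately. Without its step bound, Rule M generates the same iterates until it first accepts a step longer than $\delta$.

**Assumption 1 (A1).** $F$ is of class $C^3$, and $x_*$ is a local minimizer of $f$.

**Assumption 2 (A2).** There is $\omega>0$ such that $\omega\operatorname{dist}(x,X^*)\le\|g(x)\|$ for all $x$ near $x_*$.

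This is the error bound of [9]. The next two assumptions are alternatives to each other. Motivated by (1), define
$$\Psi(x,\lambda)=J(x)^T\lambda,\qquad W=\mathcal N(J_*)\cap\mathcal N(S_*)=\mathcal N(J_*)\cap\mathcal N(H_*).$$
The derivative of $\Psi$ at $(x_*,F_*)$ is $[\,S_*\ \ J_*^T\,]$, whose range is $W^\perp$.

**Assumption 3 (A3, joint error bound).** There is $\omega'>0$ such that
$$\omega'\operatorname{dist}\big((x,\lambda),\Psi^{-1}(0)\big)\le\|J(x)^T\lambda\|\quad\text{for all }(x,\lambda)\text{ near }(x_*,F_*).$$

**Assumption 4 (A4).** $F$ is constant on $X^*$ near $x_*$.

## 3 Auxiliary results

Throughout, $c$ and $C$ denote positive constants that may change from line to line. That an error bound forces a zero set to be a manifold is due to Behling and Iusem [16]. We need this fact in the following form.

**Lemma 1.** *Let $\Phi$ be $C^2$ near $w_*$, with $\Phi(w_*)=0$. Let $\Pi$ be the orthogonal projector onto $\mathcal R(\Phi'(w_*))^\perp$. The following are equivalent:*

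*a) $\operatorname{dist}(w,\Phi^{-1}(0))\le C\|\Phi(w)\|$ near $w_*$, for some $C$;*

*b) $\|\Pi\Phi(w)\|=o(\|\Phi(w)\|)$ as $w\to w_*$;*

*c) near $w_*$, $(I-\Pi)\Phi(w)=0$ implies $\Phi(w)=0$.*

*In that case $\Phi^{-1}(0)$ is a $C^2$ manifold near $w_*$, with tangent space $\mathcal N(\Phi'(w_*))$ at $w_*$.*

**Proof** If $\bar w$ is a zero nearest to $w$, then $\Phi(w)=\Phi'(w_*)(w-\bar w)+o(\|w-\bar w\|)$. Applying $\Pi$ shows that a) implies b). Clearly b) implies c).

The map $(I-\Pi)\Phi$ is a submersion into $\mathcal R(\Phi'(w_*))$. Its zero set is therefore a manifold with the stated tangent space, and its norm is an error bound for that set. Under c), that set coincides locally with $\Phi^{-1}(0)$. □

The next consequence is known; see [11]. Put $e(x)=\sqrt{f(x)-f_*}$ and $\xi=x-\bar x$.

**Corollary 1.** *Under A1 and A2, there is $r>0$ such that the following hold in $B(x_*,r)$. We have $f\ge f_*$. The set $X^*$ is a $C^2$ manifold on which $f=f_*$, with tangent space $T:=\mathcal N(H_*)$ at $x_*$. The quantities $e(x)$, $\|g(x)\|$ and $\|\xi\|$ are within constant factors of one another. As $x\to x_*$, the component of $\xi$ in $T$ is $o(e)$, and*
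$$g=H_*\xi+o(e),\qquad 2e^2=\xi^TH_*\xi+o(e^2). \tag{3}$$

**Proof** Apply Lemma 1 to $g$. The vector $\xi$ is normal to $X^*$ at $\bar x$, and $H_*$ is positive definite on $T^\perp$. Taylor expansion at $\bar x$ gives the remaining claims. □

We now examine when A3 holds.

**Lemma 2.** *Assume A1. Then A3 holds if $J$ has constant rank near $x_*$, or if $W=\{0\}$. If $F_*=0$, then A3 is equivalent to constant rank near $x_*$.*

**Proof** Under constant rank, the pseudo-inverse $J(x)^+$ is locally bounded. Projecting $\lambda$ onto $\mathcal N(J(x)^T)$ gives a zero of $\Psi$ at distance at most $\|J(x)^+\|\|\Psi(x,\lambda)\|$. If $W=\{0\}$, then $\Psi$ is a submersion.

If $F_*=0$, then $W=\mathcal N(J_*)$. Whenever $\operatorname{rank}J(x)>\operatorname{rank}J_*$, the space $\mathcal R(J(x)^T)$ meets $W$ nontrivially. Thus $\Psi(x,\lambda)\in W\setminus\{0\}$ for arbitrarily small $\lambda$. If such points $x$ accumulate at $x_*$, condition c) of Lemma 1 fails. □

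For nonzero residue, A3 is much weaker than constant rank.

**Lemma 3.** *Let $G:\mathbb R^n\to\mathbb R^m$ be real analytic. For almost every $y\in\mathbb R^m$, the residual $F=G-y$ satisfies A3 at every stationary point at which it satisfies A2.*

**Proof** Let $\phi(x,y)=\frac12\|G(x)-y\|^2$. For $0\le p\le n$, let $Z_p$ be the set of pairs $(x,y)$ with $\nabla_x\phi=0$ and $\operatorname{rank}\nabla^2_{xx}\phi=p$.

Fix a pair in $Z_p$. Choose orthogonal coordinates $x=(a,b)$, with $b$ ranging over the null space of its Hessian. The analytic implicit function theorem gives a neighborhood $U_a\times U_b\times V$ with connected factors, on which $\nabla^2_{aa}\phi$ is nonsingular and $\nabla_a\phi=0$ is equivalent to $a=a(b,y)$. Define the analytic map
$$h(b,y)=\nabla_b\phi(a(b,y),b,y).$$

Suppose that a pair $(x,y)\in Z_p$ in this neighborhood satisfies A2. By Lemma 1, the stationary set of $\phi(\cdot,y)$ near $x$ is a manifold of dimension $n-p$. It lies in the graph of $a(\cdot,y)$, which has the same dimension. Hence $h(\cdot,y)$ vanishes on an open set, and so on all of $U_b$.

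If $h\not\equiv0$, choose $b_1$ with $h(b_1,\cdot)\not\equiv0$. Every such $y$ then lies in the zero set of $h(b_1,\cdot)$, which has measure zero. We discard this set.

If $h\equiv0$, then $\nabla_x\phi$ has the same zeros as the submersion $\nabla_a\phi$. So $\|\nabla_x\phi\|$ is an error bound jointly in $(x,y)$ near each of these zeros. The change of variables $\lambda=G(x)-y$ turns this into A3.

Countably many such neighborhoods cover each $Z_p$, so only a null set is discarded. □

The last lemma is a standard trust-region argument (cf. [17]). It controls function values, but not the movement of the iterates.

**Lemma 4.** *Assume A1 and A2. Fix $\mu_0$ and $\delta\le r/2$ for Rule M, or fix $\Delta_0$ for Rule T. There are $q,\theta\in(0,1)$ and $c,C>0$, independent of $x_0$, with the following property. As long as the iterates remain in $B(x_*,r/2)$, and $\Delta_k\le r/2$ under Rule T,*
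$$\mathrm{pred}_k\ge ce_k^2,\qquad e_k\le C\theta^k,\qquad e_{k+1}\le qe_k\ \text{ if $d_k$ is accepted}.$$
*Under Rule M, $\mu_k$ is bounded and at least $ck-C$ of the first $k$ steps are accepted.*

**Proof** Let $L>0$ bound $\|J\|^2$ on $B(x_*,r)$. An LM step minimizes the model on the ball of radius $\|d\|$. Comparison with the steepest-descent direction gives
$$\mathrm{pred}\ge\tfrac12\|g\|\min\{\|d\|,\|g\|/L\}. \tag{4}$$
Also $|\mathrm{ared}-\mathrm{pred}|\le C\|d\|^2$ for $\|d\|\le r/2$. Hence there is $\kappa>0$ such that every step with $\|d\|\le\kappa\|g\|$ is accepted with $R\ge\eta_1$. Let $N_k$ count the acceptances among the first $k$ steps.

Under Rule M, $\|d_k\|\le\|g_k\|/\mu_k$. Therefore $\mu_k\le\bar\mu:=\max\{\mu_0,\Gamma/\kappa\}$, and $\|d_k\|\ge\|g_k\|/(L+\bar\mu)$. Moreover, $\mu_0\gamma^{N_k}\Gamma^{k-N_k}\le\bar\mu$, which gives $N_k\ge ck-C$.

Under Rule T, $\|d_k\|\ge\min\{\Delta_k,\|g_k\|/L\}$. If $R_k<\eta_1$, then $\Delta_{k+1}\ge\kappa\|g_k\|/10$. Otherwise $\Delta_{k+1}\ge\|d_k\|$. Since $e_k$ is nonincreasing, induction gives $\Delta_k\ge ce_k$. Also $\Delta_k\le2^{2N_k-k}\Delta_0$, so either $N_k\ge k/3$ or $e_k\le C2^{-k/3}$.

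In both cases $\|d_k\|\ge ce_k$, and (4) gives $\mathrm{pred}_k\ge ce_k^2$. Each accepted step therefore contracts $e$ by a factor $q<1$. Thus $e_k\le q^{N_k}e_0$, and the counts above finish the proof. □

## 4 Local convergence

We treat the two alternative assumptions in turn.

### 4.1 Under Assumption 3

Identity (1) says that an LM step with $\mu>0$ is a steepest-descent step for a problem with shifted data, namely the one whose residual at $x$ is $\lambda$. It is therefore natural to consider all the functions $f_y=\frac12\|F-y\|^2$ with $y$ small.

We say that the *angle property* holds at $x_*$ if there are $\bar\delta,c>0$ such that
$$-\nabla f_y(x)^Td\ \ge\ c\,\|\nabla f_y(x)\|\,\|d\| \tag{5}$$
for every LM step $d$ of $f_y$ at $x$, with any $\mu\ge0$, that has gain ratio at least $\eta$ and satisfies $\max\{\|x-x_*\|,\|y\|,\|d\|\}\le\bar\delta$.

**Theorem 1.** *Assume A1.*

*a) A3 implies the angle property.*

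*b) If $u^TS_*u<(1-\eta)u^TA_*u$ for some vector $u$, then the angle property implies A3.*

**Proof** Let $\Pi$ be the orthogonal projector onto $W$.

a) Suppose the property fails. Then there are $x_j\to x_*$, $y_j\to0$ and LM steps $d_j\to0$ with gain ratio at least $\eta$, such that the gradients $g_j=\nabla f_{y_j}(x_j)$ satisfy
$$b_j:=-g_j^Td_j<\|g_j\|\|d_j\|/j.$$
We may assume that $d_j/\|d_j\|\to v$. From $g_j=-(A_j+\mu_jI)d_j$ we have $\|g_j\|^2\le(\|A_j\|+\mu_j)b_j$. Consequently
$$\|J_jd_j\|^2+\mu_j\|d_j\|^2=b_j\le(\|A_j\|+\mu_j)\|d_j\|^2/j^2.$$
It follows that $\mu_j\to0$, that $b_j=o(\|d_j\|^2)$, and that $J_*v=0$.

The steps decrease the objective, so
$$0\ge f_{y_j}(x_j+d_j)-f_{y_j}(x_j)=-b_j+\tfrac12d_j^TH_*d_j+o(\|d_j\|^2).$$
Thus $v^TH_*v\le0$. Since $H_*\succeq0$, we get $H_*v=0$, and hence $v\in W$.

On the other hand, A3 and Lemma 1 give $\|\Pi\Psi\|\le\frac12\|\Psi\|$ near $(x_*,F_*)$. The linearized residuals $\lambda_j=F(x_j)-y_j+J_jd_j$ tend to $F_*$, and $\mu_jd_j=-\Psi(x_j,\lambda_j)$. For large $j$ this gives $\|\Pi d_j\|\le\frac12\|d_j\|$ if $\mu_j>0$. If $\mu_j=0$, the same inequality follows by letting $\mu\downarrow0$ with $x_j$ and $y_j$ fixed. So $\|\Pi v\|\le\frac12$, which contradicts $v\in W$ and $\|v\|=1$.

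b) We may take $u$ to be a unit vector in $W^\perp$. Since $H_*\succeq0$, the hypothesis forces $u^TA_*u>0$.

Suppose A3 fails. By Lemma 1, there are $w_j\to(x_*,F_*)$ with $\Psi(w_j)=-\ell_j^2v_j$, where $0<\ell_j\to0$ and the $v_j\in W$ are unit vectors. We may assume $v_j\to v$.

Fix $\varepsilon>0$. Because $(I-\Pi)\Psi$ is a submersion, there is a point $(x_j,\lambda_j)$ within $O(\ell_j^2)$ of $w_j$ at which it equals $-\varepsilon\ell_j^2u$. The derivative of $\Pi\Psi$ vanishes at $(x_*,F_*)$, so
$$\Psi(x_j,\lambda_j)=-\ell_j^2\,(v+\varepsilon u+o(1)).$$
Set
$$\mu_j=\ell_j,\qquad d_j=-\Psi(x_j,\lambda_j)/\mu_j,\qquad y_j=F(x_j)+J_jd_j-\lambda_j.$$
By (1), $d_j$ is the LM step of $f_{y_j}$ at $x_j$ with parameter $\mu_j$. Moreover $y_j\to0$, and
$$d_j=\ell_j(v+\varepsilon u+o(1)),\qquad \nabla f_{y_j}(x_j)=-\ell_j(\varepsilon A_*u+o(1)).$$
By (2) and Taylor expansion, the gain ratio tends to
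$$\frac{2u^TA_*u-u^TH_*u}{u^TA_*u}=1-\frac{u^TS_*u}{u^TA_*u}>\eta.$$
The cosine of the angle between $d_j$ and $-\nabla f_{y_j}(x_j)$ tends to a limit not exceeding $\varepsilon$. As $\varepsilon$ is arbitrary, the angle property fails. □

**Theorem 2.** *Assume A1, A2 and A3. There are $\bar\delta,\varepsilon,C>0$ such that the following hold for every $x_0\in B(x_*,\varepsilon)$.*

*a) Any sequence of LM steps starting at $x_0$, with arbitrary parameters $\mu_k\ge0$, gain ratios at least $\eta$ and lengths at most $\bar\delta$, has total length at most $C\operatorname{dist}(x_0,X^*)$.*

*b) Rule M with $\delta\le\bar\delta$ and any $\mu_0>0$, and Rule T with $\Delta_0\le\bar\delta$, generate sequences that converge R-linearly to a local minimizer in $X^*$. Rejected steps are included in the iteration count.*

**Proof** Take $\bar\delta\le r/2$ from Theorem 1. We use the usual length argument (cf. [10]). Consider a step as in a) from $x_k\in B(x_*,\bar\delta)$. By (2), (5) and Corollary 1,
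$$e_k^2-e_{k+1}^2\ge\eta\,\mathrm{pred}_k\ge c\|g_k\|\|d_k\|\ge c\,e_k\|d_k\|.$$
Dividing by $e_k+e_{k+1}\le2e_k$ gives
$$\|d_k\|\le C(e_k-e_{k+1}). \tag{6}$$
For small $\varepsilon$, summation and induction show that the iterates never leave $B(x_*,\bar\delta)$ and that their total length is at most $Ce_0$. This proves a).

Under Rule M, every accepted step has length at most $\bar\delta$. Under Rule T, the same induction gives $\Delta_k\le\max\{\Delta_0,2Ce_0\}\le\bar\delta$ for small $\varepsilon$. In both cases the iterates converge to a point $x_\infty$, and (6) gives $\|x_k-x_\infty\|\le Ce_k$. Lemma 4 yields the rate. It also gives $f(x_\infty)=f_*$, so $x_\infty$ is a local minimizer. □

**Theorem 3.** *Let $G:\mathbb R^n\to\mathbb R^m$ be real analytic. For almost every $y\in\mathbb R^m$, the conclusions of Theorem 2 hold at every local minimizer of $\frac12\|G(x)-y\|^2$ that satisfies A2.*

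**Proof** Combine Lemma 3 and Theorem 2. □

### 4.2 Under Assumption 4

The exceptional data matter: by Lemma 2, A3 fails at every zero-residue solution with diminishing rank. Rule M has a second source of stability, because its parameter cannot decrease faster than $\gamma^k$.

Assume A1, A2 and A4. Then $J(z)$ annihilates the tangent space of $X^*$ at each $z\in X^*$ near $x_*$. In particular, $A_*$ vanishes on $T$. Choose an $H_*$-orthonormal basis $v_1,\dots,v_p$ of $T^\perp$ with
$$A_*v_i=a_iH_*v_i,\qquad a_i\ge0.$$
The *Gauss-Newton multipliers* are $\rho_i=1-1/a_i\in[-\infty,1)$. To first order, when $a_i>0$, a Gauss-Newton step restricted to $T^\perp$ multiplies an error along $v_i$ by $\rho_i$ and has gain ratio $1+\rho_i$. Only the multipliers that can pass the acceptance test will matter, so we set
$$\rho_*=\max\{|\rho_i|\ :\ \rho_i\ge\eta-1\},\qquad\max\emptyset:=0.$$

**Theorem 4.** *Assume A1, A2 and A4. Suppose that either*

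*i) $\rho_*<\gamma$, or*

*ii) $X^*$ coincides with an affine subspace near $x_*$, and $\rho_*<\sqrt\gamma$.*

*Fix $\mu_0>0$ and $\delta\le r/2$. For all $x_0$ sufficiently close to $x_*$, Rule M converges R-linearly to a point of $X^*\cap B(x_*,r/2)$.*

*If A1 and A2 hold and $S$ vanishes on $X^*$ near $x_*$, as it does for zero residue, then A4 and i) hold automatically. In that case $\operatorname{dist}(x_k,X^*)$ converges to zero superlinearly.*

**Proof** Put $\nu=1$ in case i), $\nu=2$ in case ii), and $Q=e^\nu/\mu$. A superscript $+$ denotes evaluation at $x+d$. An accepted step from $x\in B(x_*,r/2)$ has $\mathrm{pred}\le e^2/\eta$. By (2),
$$\|d\|^2\le Ce^2/\mu=Ce^{2-\nu}Q. \tag{7}$$

*Step 1: one accepted step with a small parameter.* Here $o(\cdot)$ refers to the limit $x\to x_*$, $\mu\to0$, $Q\to0$. By (7), $d\to0$ and $\mu d=o(e)$. Let $P$ be the orthogonal projector onto the normal space of $X^*$ at $\bar x$. We claim that
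$$Pd=\xi^+-\xi+o(e). \tag{8}$$
In case ii) this holds with no error term. In case i), write $d=\xi^+-\xi+(\bar x^+-\bar x)$. Since $X^*$ is $C^2$, (7) gives
$$P(\bar x^+-\bar x)=O\big((\|d\|+e)^2\big)=o(e).$$
Also $P\xi^+=\xi^++o(e)$, because $\xi^+=O(e)$ is normal to $X^*$ at $\bar x^+$. This proves (8).

By A4, $J(\bar x)d=J(\bar x)Pd$. Hence
$$J(x)d=J(\bar x)Pd+O(e\|d\|)=J_*(\xi^+-\xi)+o(e).$$
By (3), the LM equation becomes $A_*(\xi^+-\xi)=-H_*\xi+o(e)$. In the coordinates $z_i=v_i^TH_*\xi$, this reads
$$z_i=o(e)\ \text{ if }a_i=0,\qquad z_i^+=\rho_iz_i+o(e)\ \text{ if }a_i>0. \tag{9}$$
Therefore
$$2\,\mathrm{ared}\le\sum_{a_i>0}(1-\rho_i^2)z_i^2+o(e^2),\qquad 2\,\mathrm{pred}\ge\|Jd\|^2=\sum_{a_i>0}(1-\rho_i)z_i^2+o(e^2).$$
Acceptance now implies
$$\sum_{a_i>0}(1-\rho_i)(1+\rho_i-\eta)z_i^2\ge-o(e^2). \tag{10}$$

Define $V(x)=\big(\sum_{\rho_i\ge\eta-1}z_i^2\big)^{1/2}$, so that $V\le Ce$. The terms of (10) that do not occur in $V$ have strictly negative coefficients. Thus (3), (9) and (10) give $e\le CV$, and then (9) gives $V^+\le(\rho_*+o(1))V$.

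Choose $\beta>\rho_*$ with $\beta^\nu<\gamma$. We have shown that there is $\varepsilon_1\in(0,\min\{\mu_0,r/2\})$ such that every accepted step with $\|x-x_*\|,\mu,Q\le\varepsilon_1$ satisfies
$$e\le CV,\qquad V^+\le\beta V. \tag{11}$$

*Step 2: the whole sequence.* In this step, index only the accepted steps, by $j=0,1,\dots$. The first has parameter greater than $\varepsilon_1$, and $\mu_{j+1}\ge\gamma\mu_j$. By Lemma 4, $e_j\le q^je_0$. Put $\vartheta=\max\{q^\nu,\beta^\nu/\gamma\}<1$. We prove by induction that
$$x_j\in B(x_*,\varepsilon_1),\qquad Q_j\le C_1\vartheta^je_0^\nu, \tag{12}$$
with $C_1$ independent of $x_0$.

Suppose (12) holds at all earlier indices. If $x_0$ is close enough to $x_*$, summing the step lengths bounded in (7) gives $x_j\in B(x_*,\varepsilon_1)$. We may also assume $C_1e_0^\nu\le\gamma\varepsilon_1$. Let $i\le j$ be the last index with $\mu_i>\varepsilon_1$.

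If $i=j$, then $Q_j\le(q^je_0)^\nu/\varepsilon_1$.

If $i<j$, then $Q_j\le Q_{j-1}/\gamma\le\varepsilon_1$, so (11) applies at $i+1,\dots,j$. Hence
$$e_j\le C\beta^{j-i-1}q^{i+1}e_0,\qquad\mu_j\ge\gamma^{j-i}\varepsilon_1,$$
where $C\ge1$ does not depend on $C_1$.

In both cases (12) follows with $C_1=C^\nu/(\gamma\varepsilon_1)$. By (7) and (12), the accepted step lengths decay geometrically. Lemma 4 then gives R-linear convergence to a point of $X^*$ in the original iteration count.

*Step 3: superlinear convergence.* Suppose $S=0$ on $X^*$ near $x_*$. The tangent space at $z\in X^*$ lies in $\mathcal N(H(z))=\mathcal N(J(z))$, so A4 holds. All the $a_i$ equal $1$, so $\rho_*=0$.

Step 2 with $\nu=1$ shows that $e_k/\mu_k\to0$ along accepted steps. This quotient grows by at most $1/\gamma$ after an acceptance and decreases after a rejection, so it tends to zero along all iterations.

Since $g_k=A_k\xi_k+O(e_k^2)$, we have $\|d_k\|\le\|\xi_k\|+Ce_k^2/\mu_k=O(e_k)$, as in [9]. Also $S_k=O(e_k)$, so $\mathrm{ared}_k-\mathrm{pred}_k=O(e_k^3)$. By Lemma 4, $R_k\to1$. Eventually every step is accepted, and $\mu_k\to0$. Finally,
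$$g_{k+1}=-\mu_kd_k+O(e_k^2)=o(e_k).\qquad\square$$

## 5 Illustrative examples

The first example shows the scope of Theorem 3. The next three show that A1 and A2 alone are insufficient, and the last concerns scaling. In two variables we write $x=(t,s)$ and $d=(\tau,\sigma)$.

### Example 1: diminishing rank on an open set of data

Take $m\ge4$ distinct nodes $t_i$, let $\psi(\theta)=(e^{\theta t_i})_{i=1}^m$, and consider the exponential model
$$G(\alpha_1,\alpha_2,\theta_1,\theta_2)=\alpha_1\psi(\theta_1)+\alpha_2\psi(\theta_2).$$
Let $y=b\psi(\theta)-\lambda$, where $b>0$, $\lambda\perp\psi(\theta),\psi'(\theta)$ and $\lambda^T\psi''(\theta)>0$. By the tubular neighborhood theorem for the surface $(b,\theta)\mapsto b\psi(\theta)$, these data contain an open set.

The points $(\alpha_1,\alpha_2,\theta,\theta)$ with $\alpha_i>0$ and $\alpha_1+\alpha_2=b$ form a segment of stationary points. On it,
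$$H=J^TJ+\big(\lambda^T\psi''(\theta)\big)\operatorname{diag}(0,0,\alpha_1,\alpha_2).$$
This matrix is positive semidefinite, and its null space is the direction of the segment. Hence A1 and A2 hold, and Theorem 3 applies for almost all these data.

The rank of $J$ is $2$ on the segment and $4$ at nearby points with $\theta_1\ne\theta_2$. In particular, $\mathcal N(J_*)$ contains a unit vector $v\perp T$, and $\|S_*v\|=\|H_*v\|\ge\omega$. The smallness conditions of [9] require $\|S_*\|<\omega$, so they fail however small the residue is.

### Example 2: Rule M diverges above the threshold

Let $\rho_0\in(\sqrt\gamma,1)$ and $\rho(t)=\rho_0+\varepsilon\arctan t$. Choose $\varepsilon>0$ so that $\rho$ takes values in a compact subset of $(\sqrt\gamma,1)$. Consider
$$F(t,s)=\big(s,\ 1-\tfrac12\rho(t)s^2\big),\qquad f=\tfrac12+\tfrac12(1-\rho)s^2+\tfrac18\rho^2s^4.$$
Here $X^*=\{s=0\}$ is a line of global minimizers. A1, A2 and A4 hold, and $\rho_*=\rho_0$ at the origin.

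*Claim. For all $\mu_0,\delta>0$ and every start with $0<|s_0|\le1$, Rule M gives $t_k\to\infty$.*

Equation (1) reads
$$\mu\tau=\tfrac12\rho's^2\lambda_2,\qquad s+\sigma=s\,\frac{\mu+\rho\lambda_2}{1+\mu}, \tag{13}$$
where $\lambda_2=1-\frac12\rho s^2-\frac12\rho's^2\tau-\rho s\sigma$. Substitution gives
$$\lambda_2\Big(1+\frac{\rho'^2s^4}{4\mu}+\frac{\rho^2s^2}{1+\mu}\Big)=1-\frac{\rho s^2}2+\frac{\rho s^2}{1+\mu}.$$
For $0<|s|\le1$ this implies $0<\rho\lambda_2<1$. So $t_k$ is nondecreasing, and $|s_k|$ is positive and nonincreasing.

Suppose $t_k\to t_\infty<\infty$. For this $F$, the proof of Lemma 4 applies on any bounded set. Thus $\mu_k$ is bounded, infinitely many steps are accepted, and $s_k\to0$. Along accepted steps $\tau\to0$, and hence $\lambda_2\to1$. Since $\rho'(t_\infty)>0$, (13) shows that $Q:=s^2/\mu\to0$ along these steps.

At an iteration following an acceptance, $Q$ has grown by at most $1/\gamma$. So $\lambda_2\to1$ and $\tau\to0$ along those iterations too. With $a=1-\rho(t)$ and $\alpha=a/(1+\mu)$, they satisfy
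$$\mathrm{ared}=\tfrac12\alpha(2a-a\alpha)s^2+o(s^2),\qquad\mathrm{pred}=\tfrac12\alpha(2a-\alpha)s^2+o(s^2).$$
Since $a<1$ and $\alpha$ is bounded away from zero, their gain ratios are at least $1-o(1)$.

By induction, all late steps are accepted with $\mu_{k+1}=\gamma\mu_k$. Then (13) gives $Q_{k+1}/Q_k\to\rho(t_\infty)^2/\gamma>1$, which contradicts $0<Q_k\to0$. This proves the claim, so $\sqrt\gamma$ in Theorem 4 ii) cannot be replaced by a larger number.

### Example 3: Rule T diverges with zero residue

This example and the next use, with $a=0$ and $a=1$ respectively,
$$F=(h+h^2,\ bh^2),\qquad h=s-at^2,\quad b=1+t. \tag{14}$$
Near the origin $\partial f/\partial s=h(1+O(h))$. So $X^*=\{h=0\}$ there, and A1 and A2 hold. By Theorem 4, Rule M converges locally and reduces the distance to $X^*$ superlinearly.

Put $\ell=h+\sigma-2at\tau$. Direct calculation gives
$$\lambda_1=(1+2h)\ell-h^2,\qquad\lambda_2=2bh\ell+h^2(\tau-b),\qquad h^+=\ell-a\tau^2. \tag{15}$$
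For small $h\ne0$ the Jacobian is nonsingular, and the step with $\mu=0$ has $\tau=b/(1+2h)$. If $|h|\le\Delta$ and $b\ge\frac12$, comparison with the feasible step $(0,-h)$ shows that the step of Rule T satisfies
$$\|\lambda\|\le3bh^2,\qquad\ell=O(bh^2). \tag{16}$$

*Claim. Let $a=0$. For every $\Delta_0>0$ and every $x_0\notin X^*$ sufficiently close to the origin, Rule T gives $t_k\to\infty$.*

Let $D=\min\{\Delta_0,\frac14\}$, and take $\varepsilon>0$ small in terms of $D$ and $\eta_1$. We show that the conditions
$$b\ge\tfrac12,\qquad0<|h|b^2\le\varepsilon,\qquad\Delta\ge D$$
are preserved. The step either has $\mu=0$ or lies on the boundary, so $\|d\|\ge D$. By (16), $\sigma=\ell-h=O(h)$, and hence $|\tau|\ge D/2$. Equation (1) reads
$$\mu\tau=-h^2\lambda_2,\qquad\mu\sigma=-(1+2h)\lambda_1-2bh\lambda_2.$$
Eliminating $\mu$ and using (16) gives $\lambda_1=O(b^2|h|^3)=O(\varepsilon)h^2$. By (15),
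$$h^+=\ell=h^2(1+O(\varepsilon))\ne0.$$
The equation for $\tau$ becomes $(\mu+h^4)\tau=bh^4(1-2\ell/h)$, so $D/2\le\tau\le2b$. Consequently $|h^+|(b^+)^2\le18|h|\varepsilon\le\varepsilon$.

Finally, $\mathrm{pred}\le f$ gives $R\ge1-f^+/f=1-O(h^2)\ge\eta_1$. The step is accepted, and the next radius is at least $\|d\|\ge D$. Thus $t$ increases by at least $D/2$ at every iteration.

### Example 4: Rule T is only linear with zero residue

*Claim. Let $a=1$ in (14). For every sufficiently small $\Delta_0>0$ and every $x_0\notin X^*$ sufficiently close to the origin, Rule T converges to a point of $X^*$, but*
$$\operatorname{dist}(x_{k+1},X^*)\ge c\operatorname{dist}(x_k,X^*)>0\quad\text{for all }k.$$

Put $K=400/\sqrt{1-\eta_1}$. Choose $D>0$ with $KD$ sufficiently small, and let $\Delta_0\le D$. We maintain the conditions
$$|t|\le\tfrac1{10},\qquad\Delta\le D,\qquad0<|h|\le K\Delta^2. \tag{17}$$
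Under (17) the step with $\mu=0$ is too long, so $\|d\|=\Delta$. By (16), $|\sigma|=|\ell-h+2t\tau|\le\Delta/4$, and thus $\tau^2\ge\frac{15}{16}\Delta^2$. Now (15) gives
$$\tfrac12\Delta^2\le|h^+|\le2\Delta^2. \tag{18}$$
We also have $f/2\le\mathrm{pred}\le f$, and $h^2/4\le f\le h^2$ at both the current and the trial point.

If $R\ge\eta_1$, the step is accepted and the radius does not decrease, so (18) preserves the last condition in (17). If $R<\eta_1$, then $f^+>(1-\eta_1)f$, and hence $|h|\le(K/100)\Delta^2$. The same bound holds for $|h^+|$. The next radius is at least $\Delta/10$, so the last condition is again preserved.

An accepted step has $f^+\le(1-\eta/2)f$ and, by (18), length $O(f^{1/4})$. The total length of the accepted steps is therefore $O(f(x_0)^{1/4})$. For $x_0$ close to the origin, this preserves the first two conditions in (17) and proves that the iterates converge. Infinitely many consecutive rejections would violate (17), so $f(x_k)\to0$.

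By (17) and (18), $|h_{k+1}|\ge|h_k|/(2K)$ for every $k$. Since $|h|$ is comparable to the distance to $X^*$, the claim follows. The quadratic convergence of [5, 6] thus does not extend to the classical trust-region rule.

### Example 5: the damping matrix matters

Take $F=(s-t^2-1,\ s+t^2+1)$, which is used in [9] to illustrate failure of the LM iteration. At the origin $H_*=\operatorname{diag}(4,2)$, so $W=\{0\}$ and Theorem 2 applies to both rules.

Now replace $\mu I$ by $\mu\operatorname{diag}(J^TJ)$, the scaling proposed in [1]. Here $J^TJ=\operatorname{diag}(8t^2,2)$. For $t\ne0$ the step is $d=-\alpha J^{-1}F$ with $\alpha=1/(1+\mu)$, so
$$s^+=(1-\alpha)s,\qquad\mathrm{pred}=(2\alpha-\alpha^2)f\ge\alpha.$$
Since $f\ge1$, the accepted steps satisfy $\sum\alpha_k\le(f(x_0)-1)/\eta$. If $f(x_0)\le1+\eta/2$, then $|s_k|\ge|s_0|/2$ for as long as the scaled system is nonsingular. This is the stalling mechanism of Powell [12], and it shows that Theorem 2 does not extend to this scaling.

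## 6 Conclusions and future perspectives

For analytic models and almost all data, an error bound on the gradient at a local minimizer suffices for local linear convergence of Rules M and T, given a small step bound or initial radius. No restriction on the rank of the Jacobian, the size of the residue or the decay of the LM parameter is needed. The reason is that an LM step is a gradient step for nearby data, and the error bound almost always persists for such data.

For exceptional data the two rules behave differently. Rule T can diverge or converge only linearly, even with zero residue. Rule M reduces the distance to the solutions superlinearly for zero residue, but it can diverge once a Gauss-Newton multiplier exceeds $\sqrt\gamma$.

Several questions remain open. For curved solution sets without A3, Theorem 4 covers only $\rho_*<\gamma$, and we do not know whether $\rho_*<\sqrt\gamma$ suffices. The borderline case $\rho_*=\sqrt\gamma$ is unsettled for affine solution sets. It would also be useful to know whether, for almost all data, the iterates converge near minimizers at which the error bound itself fails.
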